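# An elementary derivation of the dimension test for regressions across heterogeneous subpopulations

Claude

*Autonomous unpublished manuscript*

**Summary.** General partial sliced inverse regression fits a subspace by non-linear least squares. Ni and Cook showed that, at the true dimension, the fit is consistent for the span of the inverse regression vectors and the scaled minimum value converges to a weighted sum of $\chi^2$ variables. We give a short, self-contained proof of their theorem in its original setting: random sampling, fixed non-empty slices, non-singular predictor covariance matrices and a finite limiting covariance matrix. Two matrix identities bound the minimum from below and from above by the residual of a single linear least squares fit, up to negligible terms. The proof takes no derivatives and uses no theory of overparameterized models or of manifolds. It also gives the root-$n$ rate for the fitted subspace.

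**Keywords:** General partial sliced inverse regression; Minimum discrepancy; Rank test; Sufficient dimension reduction

## 1. Introduction

Suppose that a response $Y$ is observed along with quantitative predictors $\mathbf X\in\mathbb R^p$ and a label $W$ that identifies one of $K$ subpopulations. Partial dimension reduction looks for a subspace $\mathcal S\subseteq\mathbb R^p$ such that

$$Y\perp\!\!\!\perp \mathbf X\mid(\mathbf P_{\mathcal S}\mathbf X,W),$$

where $\mathbf P_{(\cdot)}$ denotes orthogonal projection. The intersection of these subspaces, when it has the same property, is the *partial central subspace* of Chiaromonte *et al.* (2002). They estimated it by adapting sliced inverse regression (Li, 1991), assuming that the subpopulations share one predictor covariance matrix.

Ni and Cook (2006) dispensed with that assumption in their *general partial sliced inverse regression* (GPSIR). Their main result, theorem 1, establishes consistency of GPSIR and the null distribution of its test statistic for dimension. Since the estimator has no closed form, they drew on the asymptotic theory of overparameterized discrepancy functions of Shapiro (1986).

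In this paper we prove the same theorem, under the same conditions, by matrix algebra and the central limit theorem. The idea is to bound the minimum value without solving for the minimizer. The identity that gives consistency also gives a lower bound on the minimum, and one trial fit gives a matching upper bound.

Section 2 recalls GPSIR and the earlier derivations. The two identities are in Section 3 and the theorem is in Section 4. Section 5 discusses the scope of the argument, and Appendix A contains all proofs.

## 2. General partial sliced inverse regression

### 2.1. The estimator

Let $(\mathbf X_w,Y_w)$ have the distribution of $(\mathbf X,Y)$ given $W=w$. The response in subpopulation $w$ is divided into fixed slices, so that $Y_w\in\{1,\dots,h_w\}$, and $h=\sum_w h_w$. Write $p_w=\Pr(W=w)$, $f_{wy}=\Pr(Y_w=y)$ and $\boldsymbol\Sigma_w=\operatorname{var}(\mathbf X_w)$. We assume throughout that $p_w>0$, that $f_{wy}>0$ and that $\boldsymbol\Sigma_w$ is finite and non-singular. The inverse regression vectors are

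$$\boldsymbol\xi_{wy}=\boldsymbol\Sigma_w^{-1}\{E(\mathbf X_w\mid Y_w=y)-E(\mathbf X_w)\}.$$

Let $\mathcal S_\xi$ be the span of all $h$ of them, and let $d=\dim(\mathcal S_\xi)$.

In a sample of size $n$, with $n_w$ observations from subpopulation $w$, hats denote the corresponding sample proportions and moments. We compute $\hat{\boldsymbol\Sigma}_w$ with divisor $n_w$. With probability tending to 1, every slice is occupied and every $\hat{\boldsymbol\Sigma}_w$ is non-singular, and we work on this event. GPSIR minimizes

$$F_d(\mathbf B,\mathbf C)=\sum_{w=1}^K\hat p_w\sum_{y=1}^{h_w}\hat f_{wy}\,(\hat{\boldsymbol\xi}_{wy}-\mathbf B\mathbf C_{wy})^{\mathrm T}\hat{\boldsymbol\Sigma}_w(\hat{\boldsymbol\xi}_{wy}-\mathbf B\mathbf C_{wy})\tag{1}$$

over $\mathbf B\in\mathbb R^{p\times d}$ with $\mathbf B^{\mathrm T}\mathbf B=\mathbf I_d$ and over $\mathbf C\in\mathbb R^{d\times h}$ with columns $\mathbf C_{wy}$. We write $(\hat{\boldsymbol\beta},\hat{\boldsymbol\gamma})$ for any global minimizer and $\hat F_d$ for the minimum value.

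### 2.2. Earlier derivations

The proof of Ni and Cook (2006) has three parts. It applies propositions 3.1 and 4.1 of Shapiro (1986), which concern a known inner product. It states that the estimated inner product can be replaced by its limit. It then takes a linear expansion of the sample inverse regression vectors from Cook and Ni (2005).

Minimum distance statistics of this kind also arise in testing the rank of a matrix (Cragg and Donald, 1997). Al-Sadoon (2017) analysed such tests through estimators of null spaces and a plug-in principle. The most direct earlier route that we know is that of Portier and Delyon (2014), section 2. They described the matrices of a given rank locally as the zeros of a smooth function with full rank Jacobian, and expanded the constrained estimator by means of the Lagrangian first-order condition. To reach the GPSIR theorem by that route, we would also have to identify the null space of that Jacobian and pass from the fitted matrix to its span. Below, the local description, the first-order condition, the expansion and these last two steps are all replaced by identities (5) and (6).

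Several of our ingredients are known. Comparing the distance to a set with the distance to an approximating cone is the idea of Chernoff (1954). Quadratic bounds between low rank matrices and their tangent spaces are used in numerical optimization: see Wei *et al.* (2016), section 4, for one direction and Olikier *et al.* (2026), proposition 4.1, for the other. In particular, part (a) of lemma 1 and its proof are essentially lemma 4.2 of Wei *et al.* (2016). Inequality (10) is standard and appears in remark 1 of Portier and Delyon (2014). Lemma 2 is due to Cook and Ni (2005) and Ni and Cook (2006), and we prove it by the usual argument for a misspecified linear regression (White, 1980). Our contribution is to arrange these ideas into a short, complete proof. None of the results just cited is used as a step in it.

## 3. Reduction to linear least squares

Let $\boldsymbol\zeta$ and $\hat{\boldsymbol\zeta}$ be the $p\times h$ matrices with columns $f_{wy}\boldsymbol\xi_{wy}$ and $\hat f_{wy}\hat{\boldsymbol\xi}_{wy}$. With $\mathbf D_w=\operatorname{diag}(f_{w1},\dots,f_{wh_w})$, define the positive definite block diagonal matrices

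$$\mathbf V=\operatorname{diag}(p_w\mathbf D_w^{-1}\otimes\boldsymbol\Sigma_w),\qquad \hat{\mathbf V}=\operatorname{diag}(\hat p_w\hat{\mathbf D}_w^{-1}\otimes\hat{\boldsymbol\Sigma}_w).$$

We use $\|\cdot\|$ for the Frobenius norm, a superscript $+$ for the Moore–Penrose inverse and $\mathbf Q_{(\cdot)}=\mathbf I-\mathbf P_{(\cdot)}$. For a $p\times h$ matrix $\mathbf M$, put $\|\mathbf M\|_{\mathbf V}=\|\mathbf V^{1/2}\operatorname{vec}(\mathbf M)\|$, and similarly for $\hat{\mathbf V}$.

Function (1) equals $\|\hat{\boldsymbol\zeta}-\mathbf B\mathbf C\operatorname{diag}(\hat{\mathbf D}_w)\|^2_{\hat{\mathbf V}}$. The product $\mathbf B\mathbf C\operatorname{diag}(\hat{\mathbf D}_w)$ ranges over all matrices of rank at most $d$. These form a closed set, so a minimizer exists and

$$\hat F_d^{1/2}=\min_{\operatorname{rank}(\mathbf M)\le d}\|\hat{\boldsymbol\zeta}-\mathbf M\|_{\hat{\mathbf V}}.\tag{2}$$

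The minimum is attained at $\hat{\mathbf M}=\hat{\boldsymbol\beta}\hat{\boldsymbol\gamma}\operatorname{diag}(\hat{\mathbf D}_w)$.

The columns of $\boldsymbol\zeta$ span $\mathcal S_\xi$. Hence $\boldsymbol\zeta=\boldsymbol\beta\boldsymbol\nu$, where $\boldsymbol\beta\in\mathbb R^{p\times d}$ is any basis for $\mathcal S_\xi$ and $\boldsymbol\nu\in\mathbb R^{d\times h}$. We shall compare problem (2) with a fit over the linear space

$$\mathcal T=\{\mathbf U\boldsymbol\nu+\boldsymbol\beta\mathbf G:\ \mathbf U\in\mathbb R^{p\times d},\ \mathbf G\in\mathbb R^{d\times h}\}.$$

Define

$$\boldsymbol\Delta=(\boldsymbol\nu^{\mathrm T}\otimes\mathbf I_p,\ \mathbf I_h\otimes\boldsymbol\beta),\qquad\boldsymbol\Phi=\mathbf V^{1/2}\boldsymbol\Delta.\tag{3}$$

Multiplying $\boldsymbol\Delta$ by the stacked vectors $\operatorname{vec}(\mathbf U)$ and $\operatorname{vec}(\mathbf G)$ gives $\operatorname{vec}(\mathbf U\boldsymbol\nu+\boldsymbol\beta\mathbf G)$. Fitting $\hat{\boldsymbol\zeta}-\boldsymbol\zeta$ over $\mathcal T$ is therefore an ordinary least squares (OLS) problem with design matrix $\boldsymbol\Phi$, and its residual length is

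$$\delta_n=\min_{\mathbf T\in\mathcal T}\|\hat{\boldsymbol\zeta}-\boldsymbol\zeta-\mathbf T\|_{\mathbf V}=\|\mathbf Q_{\boldsymbol\Phi}\mathbf V^{1/2}\operatorname{vec}(\hat{\boldsymbol\zeta}-\boldsymbol\zeta)\|.\tag{4}$$

Two identities connect problems (2) and (4). The first,

$$(\boldsymbol\beta+\mathbf U)(\boldsymbol\nu+\mathbf G)-\boldsymbol\zeta=(\mathbf U\boldsymbol\nu+\boldsymbol\beta\mathbf G)+\mathbf U\mathbf G,\tag{5}$$

turns a linear fit into a fit of rank at most $d$, at the cost of a product of two small terms. The second, which is part (b) of the next lemma, goes in the opposite direction.

*Lemma 1.* Let $\mathbf B\in\mathbb R^{p\times d}$ have rank $d$, let $\mathbf C\in\mathbb R^{d\times h}$ and put $\mathbf R=\mathbf B\mathbf C-\boldsymbol\zeta$. Then

(a) $\|\mathbf P_{\mathbf B}-\mathbf P_{\boldsymbol\beta}\|\le 2^{1/2}\|\boldsymbol\zeta^+\|\,\|\mathbf R\|$ and

(b) the matrix $\mathbf R-(\mathbf P_{\mathbf B}-\mathbf P_{\boldsymbol\beta})\mathbf R$ belongs to $\mathcal T$, because

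$$\mathbf R-(\mathbf P_{\mathbf B}-\mathbf P_{\boldsymbol\beta})\mathbf R=(-\mathbf Q_{\mathbf B}\boldsymbol\beta)\boldsymbol\nu+\boldsymbol\beta(\boldsymbol\beta^+\mathbf R).\tag{6}$$

The lemma holds for every $\mathbf B$ of rank $d$ and every $\mathbf C$. They need not be close to $\boldsymbol\beta$ and $\boldsymbol\nu$, so the non-uniqueness of the factorization plays no role.

## 4. Inference about $d=\dim(\mathcal S_\xi)$

It remains to describe the sampling error in $\hat{\boldsymbol\zeta}$. Let $\mathbf Z_w=\boldsymbol\Sigma_w^{-1/2}\{\mathbf X_w-E(\mathbf X_w)\}$ and let $J_{wy}$ be the indicator of $Y_w=y$. Collect the population OLS residuals

$$\varepsilon_{wy}=J_{wy}-f_{wy}-\mathbf Z_w^{\mathrm T}E(\mathbf Z_wJ_{wy})$$

in the vector $\boldsymbol\varepsilon_w\in\mathbb R^{h_w}$, and define

$$\boldsymbol\Omega_w=\operatorname{var}(\mathbf D_w^{-1/2}\boldsymbol\varepsilon_w\otimes\mathbf Z_w),\qquad\boldsymbol\Omega=\operatorname{diag}(\boldsymbol\Omega_w).$$

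*Lemma 2.* Under the conditions of theorem 1 below, $n^{1/2}\mathbf V^{1/2}\operatorname{vec}(\hat{\boldsymbol\zeta}-\boldsymbol\zeta)$ converges in distribution to $\text{normal}(0,\boldsymbol\Omega)$.

*Theorem 1* (Ni and Cook, 2006). Let $(\mathbf X_i,Y_i,W_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y,W)$, with fixed slices. Suppose that all $p_w$ and $f_{wy}$ are positive, that each $\boldsymbol\Sigma_w$ is finite and non-singular and that $\boldsymbol\Omega$ is finite. Let $d=\dim(\mathcal S_\xi)$ and let $(\hat{\boldsymbol\beta},\hat{\boldsymbol\gamma})$ minimize function (1). Then, as $n\to\infty$,

(a) $\operatorname{span}(\hat{\boldsymbol\beta})$ is consistent for $\mathcal S_\xi$, and in fact $\|\mathbf P_{\hat{\boldsymbol\beta}}-\mathbf P_{\mathcal S_\xi}\|=O_p(n^{-1/2})$, and

(b) with $\lambda_1\ge\dots\ge\lambda_{ph}$ the eigenvalues of $\mathbf Q_{\boldsymbol\Phi}\boldsymbol\Omega\mathbf Q_{\boldsymbol\Phi}$,

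$$n\hat F_d\xrightarrow{\mathcal D}\sum_{i=1}^{ph}\lambda_i\chi_i^2(1),$$

where the $\chi^2_i(1)$ are independent $\chi^2$ variables on 1 degree of freedom.

The positivity and moment conditions are those needed to define the quantities in the statement, and so they are implicit in the original theorem. Finite fourth moments of $\mathbf X$ suffice for $\boldsymbol\Omega$ to be finite. We do not need $\boldsymbol\Omega$ to be non-singular or the $\boldsymbol\Sigma_w$ to be equal. The linearity and coverage conditions of sliced inverse regression are not needed either. Their role is to identify $\mathcal S_\xi$ with the partial central subspace (Ni and Cook (2006), section 3).

## 5. Discussion

The proof of theorem 1 uses three facts about GPSIR: $\boldsymbol\zeta$ has rank $d$, $\hat{\mathbf V}$ converges in probability to a positive definite $\mathbf V$, and $n^{1/2}\operatorname{vec}(\hat{\boldsymbol\zeta}-\boldsymbol\zeta)$ converges to a centred normal vector. It applies unchanged to any problem of form (2) with these properties, with $\boldsymbol\Omega=\mathbf V^{1/2}\boldsymbol\Gamma\mathbf V^{1/2}$, where $\boldsymbol\Gamma$ is the covariance matrix of that normal vector. For instance, using divisor $n_w-1$ in $\hat{\boldsymbol\Sigma}_w$ alters $\hat{\boldsymbol\zeta}$ by $O_p(n^{-1})$ and does not change the limit of $\hat{\mathbf V}$, so the theorem is unaffected.

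Like the original, the theorem concerns a global minimizer at the true dimension, with $p$ and $h$ fixed. The true dimension enters through part (a) of lemma 1, where the two projections must have the same rank. Chen and Fang (2019) studied rank tests for which the true rank may be below the hypothesized value.

## Appendix A

### A.1. Proof of lemma 1

Since $\mathbf Q_{\mathbf B}\mathbf B=0$,

$$\mathbf Q_{\mathbf B}\mathbf R=-\mathbf Q_{\mathbf B}\boldsymbol\zeta.\tag{7}$$

Multiplying on the right by $\boldsymbol\zeta^+$ and using $\boldsymbol\zeta\boldsymbol\zeta^+=\mathbf P_{\boldsymbol\beta}$ gives $\mathbf Q_{\mathbf B}\mathbf P_{\boldsymbol\beta}=-\mathbf Q_{\mathbf B}\mathbf R\boldsymbol\zeta^+$. Both $\mathbf P_{\mathbf B}$ and $\mathbf P_{\boldsymbol\beta}$ have trace $d$, so

$$\|\mathbf P_{\mathbf B}-\mathbf P_{\boldsymbol\beta}\|^2=2\{d-\operatorname{tr}(\mathbf P_{\mathbf B}\mathbf P_{\boldsymbol\beta})\}=2\|\mathbf Q_{\mathbf B}\mathbf P_{\boldsymbol\beta}\|^2\le2\|\mathbf R\|^2\|\boldsymbol\zeta^+\|^2.$$

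This is part (a). For part (b), the left-hand side of equation (6) is $\mathbf Q_{\mathbf B}\mathbf R+\mathbf P_{\boldsymbol\beta}\mathbf R$. Substitute equation (7), $\boldsymbol\zeta=\boldsymbol\beta\boldsymbol\nu$ and $\mathbf P_{\boldsymbol\beta}=\boldsymbol\beta\boldsymbol\beta^+$. ∎

### A.2. Proof of lemma 2

Let $\boldsymbol\zeta_w$ be the block of $\boldsymbol\zeta$ for subpopulation $w$, and let $\mathbf J_w=(J_{w1},\dots,J_{wh_w})^{\mathrm T}$. We have

$$\operatorname{cov}(\mathbf X_w,J_{wy})=f_{wy}\{E(\mathbf X_w\mid Y_w=y)-E(\mathbf X_w)\},$$

and the same identity holds in the sample. Thus $\boldsymbol\zeta_w$ and $\hat{\boldsymbol\zeta}_w$ are the population and sample OLS slopes of $\mathbf J_w$ on $\mathbf X_w$. In particular,

$$\mathbf J_w=E(\mathbf J_w)+\boldsymbol\zeta_w^{\mathrm T}\{\mathbf X_w-E(\mathbf X_w)\}+\boldsymbol\varepsilon_w.$$

Substituting this into $\hat{\boldsymbol\zeta}_w=\hat{\boldsymbol\Sigma}_w^{-1}\widehat{\operatorname{cov}}(\mathbf X_w,\mathbf J_w)$ gives the exact formula

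$$\hat{\boldsymbol\zeta}_w-\boldsymbol\zeta_w=\hat{\boldsymbol\Sigma}_w^{-1}\boldsymbol\Sigma_w^{1/2}\Big(\frac1{n_w}\sum_{i:W_i=w}\mathbf Z_i\boldsymbol\varepsilon_i^{\mathrm T}-\bar{\mathbf Z}_w\bar{\boldsymbol\varepsilon}_w^{\mathrm T}\Big).\tag{8}$$

Here $\mathbf Z_i$ and $\boldsymbol\varepsilon_i$ are the values of $\mathbf Z_w$ and $\boldsymbol\varepsilon_w$ for observation $i$, and bars denote averages within the subpopulation.

Each of $\mathbf Z_w$, $\boldsymbol\varepsilon_w$ and $\mathbf Z_w\boldsymbol\varepsilon_w^{\mathrm T}$ has mean 0 and finite variance. So the first term in parentheses is $O_p(n^{-1/2})$ and the second is $O_p(n^{-1})$. By the law of large numbers, $\hat{\boldsymbol\Sigma}_w\to\boldsymbol\Sigma_w$ and $n_w/n\to p_w$. Block $w$ of $n^{1/2}\mathbf V^{1/2}\operatorname{vec}(\hat{\boldsymbol\zeta}-\boldsymbol\zeta)$ is therefore

$$(np_w)^{1/2}\operatorname{vec}\{\boldsymbol\Sigma_w^{1/2}(\hat{\boldsymbol\zeta}_w-\boldsymbol\zeta_w)\mathbf D_w^{-1/2}\}=(np_w)^{-1/2}\sum_{i:W_i=w}\mathbf D_w^{-1/2}\boldsymbol\varepsilon_i\otimes\mathbf Z_i+o_p(1).$$

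Stacked over $w$, the leading terms form $n^{-1/2}$ times a sum of $n$ independent and identically distributed vectors with mean 0. Each observation contributes only to the block of its own subpopulation, so these vectors have covariance matrix $\operatorname{diag}(p_w^{-1}p_w\boldsymbol\Omega_w)=\boldsymbol\Omega$. The central limit theorem completes the proof. ∎

### A.3. Proof of theorem 1

Put $\mathbf A=\hat{\boldsymbol\zeta}-\boldsymbol\zeta$ and $\mathbf R=\hat{\mathbf M}-\boldsymbol\zeta$. By lemma 2, $\mathbf A$ and $\delta_n$ are $O_p(n^{-1/2})$. By the law of large numbers, the eigenvalues of $\mathbf V^{-1/2}\hat{\mathbf V}\mathbf V^{-1/2}$ tend to 1 in probability. Hence

$$\|\mathbf M\|_{\hat{\mathbf V}}=\{1+o_p(1)\}\|\mathbf M\|_{\mathbf V}\quad\text{uniformly in }\mathbf M.\tag{9}$$

*Consistency.* The matrix $\boldsymbol\zeta$ is a candidate in problem (2), so

$$\|\mathbf R\|_{\hat{\mathbf V}}\le\|\hat{\mathbf M}-\hat{\boldsymbol\zeta}\|_{\hat{\mathbf V}}+\|\mathbf A\|_{\hat{\mathbf V}}\le2\|\mathbf A\|_{\hat{\mathbf V}}.\tag{10}$$

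Thus $\mathbf R=O_p(n^{-1/2})$. Part (a) of lemma 1, with $\mathbf B=\hat{\boldsymbol\beta}$ and $\mathbf B\mathbf C=\hat{\mathbf M}$, gives $\mathbf P_{\hat{\boldsymbol\beta}}-\mathbf P_{\boldsymbol\beta}=O_p(n^{-1/2})$. This proves part (a) of the theorem.

*Lower bound.* By part (b) of lemma 1, $\mathbf R$ differs from a member of $\mathcal T$ by $(\mathbf P_{\hat{\boldsymbol\beta}}-\mathbf P_{\boldsymbol\beta})\mathbf R=O_p(n^{-1})$. By expressions (4) and (9),

$$\hat F_d^{1/2}=\|\mathbf A-\mathbf R\|_{\hat{\mathbf V}}\ge\{1+o_p(1)\}\{\delta_n-O_p(n^{-1})\}=\delta_n+o_p(n^{-1/2}).$$

*Upper bound.* Let $\mathbf U$ and $\mathbf G$ be read off from the OLS coefficient vector $\boldsymbol\Phi^+\mathbf V^{1/2}\operatorname{vec}(\mathbf A)$. Both are $O_p(n^{-1/2})$, and $\mathbf U\boldsymbol\nu+\boldsymbol\beta\mathbf G$ attains the minimum in problem (4). The matrix $(\boldsymbol\beta+\mathbf U)(\boldsymbol\nu+\mathbf G)$ is a candidate in problem (2). By expressions (5) and (9),

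$$\hat F_d^{1/2}\le\|\mathbf A-(\mathbf U\boldsymbol\nu+\boldsymbol\beta\mathbf G)-\mathbf U\mathbf G\|_{\hat{\mathbf V}}\le\{1+o_p(1)\}\{\delta_n+O_p(n^{-1})\}=\delta_n+o_p(n^{-1/2}).$$

The two bounds give

$$n\hat F_d=n\delta_n^2+o_p(1)=\|\mathbf Q_{\boldsymbol\Phi}\,n^{1/2}\mathbf V^{1/2}\operatorname{vec}(\mathbf A)\|^2+o_p(1).$$

By lemma 2, this converges in distribution to the squared length of a $\text{normal}(0,\mathbf Q_{\boldsymbol\Phi}\boldsymbol\Omega\mathbf Q_{\boldsymbol\Phi})$ vector. In an orthonormal basis of eigenvectors of its covariance matrix, that vector has independent coordinates with variances $\lambda_i$. Part (b) follows. ∎
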